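# Sharp, dimension-free sampling rates for infinite-dimensional compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the recovery of a fixed $r$-sparse or compressible vector by $l^1$ minimization from noiseless samples, drawn at random from the first $N$ rows of an isometry of $l^2(\mathbb N)$. In the guarantees of Adcock and Hansen and their later extensions, the required sampling fraction grows with the bandwidth of the signal. We remove this dependence under a weaker balancing condition, with parameters $\theta$ and $\beta$. To leading order, it suffices to sample a row of coherence $\upsilon$ with probability $\theta^{-2}r\upsilon^2\Lambda$. In the semi-infinite dimensional model $\Lambda=\max\{2\log(1/(r\upsilon^2)),\log r\}$, and in the fully infinite-dimensional model $\Lambda=\max\{2\log\upsilon^{-2},2(1-\beta)^{-2}\log r\}$. We also prove that, in the worst case over isometries and signals, none of these four leading constants can be lowered.

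## 1 Introduction

Infinite-dimensional compressed sensing (CS) concerns signals in a separable Hilbert space that are sparse in one orthonormal basis and are measured in another. The two bases are related by an isometry $U$ of $l^2(\mathbb N)$. The task is to recover a coefficient vector $x_0$ from a few entries of $Ux_0$.

The basic guarantee is due to Adcock and Hansen [1, Theorems 7.1–7.3]. Suppose that $x_0$ has $r\ge3$ nonzero entries, all in $\{1,\dots,M\}$, and let $\upsilon=\upsilon(U)$ be the supremum of the moduli of the entries of $U$. Suppose that $N$ satisfies their *balancing property*. Then $m$ samples drawn uniformly from the first $N$ give exact recovery with probability $1-\epsilon$, provided

$$\frac mN\ \ge\ C\,r\upsilon^2\,(\log\epsilon^{-1}+1)\,\log\frac{MN\sqrt r}{m}.\tag{1.1}$$

If one minimizes over all of $l^1(\mathbb N)$, then $M$ is replaced by a quantity $\omega\ge M$.

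For a given $U$ and $r$, the right-hand side of (1.1) exceeds one once $M$ is large, so the guarantee is lost at high resolution. We show that the bandwidth can be removed from this estimate, and we determine what replaces it, including the leading constant. The following is a special case of our results. Here $P_\Omega$ and $P_N$ are the coordinate projections onto $\Omega$ and $\{1,\dots,N\}$.

**Theorem 1.1.** *Let $\delta,\epsilon\in(0,1)$ and $\theta\in(0,1]$. Suppose that $\|P_NUx\|\ge\theta\|x\|$ for all $x$ supported in $\{1,\dots,M\}$, and let $x_0$ be such a vector with $r$ nonzero entries. Choose $\Omega\subset\{1,\dots,N\}$ uniformly at random with $|\Omega|=m$, where*

$$\frac mN\ \ge\ \frac{r\upsilon^2}{\theta^2}\Big((1+\delta)\max\Big\{2\log\frac1{r\upsilon^2},\ \log r\Big\}+C_\delta\log\frac2{\theta\epsilon}\Big).$$

*Then, with probability at least $1-\epsilon$, $x_0$ is the unique minimizer of $\|x\|_{l^1}$ among the vectors supported in $\{1,\dots,M\}$ that satisfy $P_\Omega Ux=P_\Omega Ux_0$. The constant $C_\delta$ depends only on $\delta$. The statement is false if $1+\delta$ is replaced by $1-\delta$.*

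### 1.1 An example

Our general theorems allow each row to be sampled according to its own coherence. Consider Fourier samples and Haar wavelets, the main example of [1]. Here $\upsilon(U)$ is of order one, so (1.1) permits no subsampling. However, with frequencies ordered by size, the entries of the $j$th row are $\mathcal O(j^{-1/2})$; see [3]. For fixed balancing parameters, Theorems 3.1 and 3.2 then allow the $j$th sample to be taken with probability

$$q_j=\min\{1,\ Cr\,j^{-1}\log(2j/\epsilon)\}.$$

This rule involves neither $M$ nor $N$. To raise the resolution one extends the sampling pattern, and the part already drawn stays as it is.

### 1.2 Relation to other work and contributions of the paper

The closest successors of [1] are the multilevel theory of Adcock, Hansen, Poon and Roman [3] and the anisotropic theory of Alberti and Santacesaria [4]. Both retain a logarithm of an effective bandwidth. The error bound of [1] contains a factor $N/m$. Ours does not, but this factor was already removed in [3]. Adcock, Antun and Hansen [2] prove uniform guarantees under the same lower bound on $P_NUP_M$ as in Theorem 1.1, at the cost of further logarithmic factors. Sampling according to local coherences goes back to [14, 16].

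In dimension $n$, nonuniform guarantees of order $r\log n$ for maximally incoherent systems are proved in [7, 8, 15], with constants that are large or unspecified. The constant in $2r\log(n/r)$ is that of Gaussian matrices [10], and $2r\log n$ is obtained for random sign matrices in [5]. The obstruction at $r\log r$ is the Dirac comb of [8]. More recently, order $r\log(2r)\log(2en/r)$ rows of a flat unitary matrix have been shown to give the restricted isometry property [6], and random supports of linear size are treated in [9].

To our knowledge, the following contributions are new:

1. a sampling condition in which the logarithmic factor for each row depends on the coherence of that row and on no bandwidth;
2. the exact worst-case leading constants for general isometries and arbitrary supports and signs, including their dependence on the balancing parameters;
3. a separation, by a factor of three or more in some regimes, between the worst-case rates of the two models of [1].

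Like those of [1], our guarantees concern a fixed signal and noiseless data. Unlike [2, 3], we do not exploit sparsity in levels.

## 2 Notation and definitions

### 2.1 Notation

We write $\|\cdot\|$ for the $l^2$ norm and the operator norm, $e_i$ for the coordinate vectors, and $x(i)$ for the entries of $x$. Throughout, $U$ is an isometry of $l^2(\mathbb N)$. The two models are as follows.

* In the *semi-infinite dimensional model*, $I=\{1,\dots,M\}$.
* In the *fully infinite-dimensional model*, $I=\mathbb N$.

In both, $A:l^2(I)\to\mathbb C^N$ is the restriction of $P_NU$. Given $y_0\in l^1(I)$ and $\Omega\subset\{1,\dots,N\}$, we solve

$$\min_{x\in l^1(I)}\|x\|_{l^1}\quad\text{subject to}\quad P_\Omega Ax=P_\Omega Ay_0.\tag{2.1}$$

These are the problems (7.1) and (7.4) of [1].

We fix $\Delta\subset I$ with $|\Delta|=r\ge1$, and write $\mathbb C^\Delta$ for the vectors supported in $\Delta$. By *local coherences* we mean any numbers $\upsilon_1,\dots,\upsilon_N\in(0,1]$ such that

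$$|\langle Ue_i,e_j\rangle|\le\upsilon_j\qquad\text{for all } i\in I.$$

The choice $\upsilon_j=\upsilon(U)$ is always allowed.

### 2.2 Key definition: a relaxed balancing property

**Definition 2.1.** *Let $\theta\in(0,1]$ and $\beta\in[0,1)$.*

*(i) $N$ is $\theta$-stable for $M$ if $\|P_NUx\|\ge\theta\|x\|$ for all $x$ supported in $\{1,\dots,M\}$.*

*(ii) $N$ is $(\theta,\beta)$-balanced on $\Delta$ if for every $x\in\mathbb C^\Delta$ there is a $y$ supported in $\{1,\dots,N\}$ with*

$$P_\Delta U^*y=x,\qquad\|y\|\le\theta^{-1}\|x\|,\qquad\|P_\Delta^\perp U^*y\|_{l^\infty}\le\beta r^{-1/2}\|x\|.$$

Condition (i) is the stable sampling rate condition of generalized sampling [1, §4.3]. Neither condition involves $m$.

**Proposition 2.2.** *The weak balancing property of [1] implies (i) with $\theta^2=3/4$. The strong balancing property of [1] implies (ii) with $\theta^2=3/4$ and $\beta=1/6$, for every $\Delta\subset\{1,\dots,M\}$ of size $r$.*

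*Proof.* Both properties imply $\|P_MU^*P_NUP_M-P_M\|\le1/4$, which gives (i). The strong property also requires $\|P_\Delta^\perp U^*P_NUP_\Delta\|_{l^2\to l^\infty}\le1/(8\sqrt r)$. Let $G=P_\Delta U^*P_NUP_\Delta$ on $\mathbb C^\Delta$, so that $\|G^{-1}\|\le4/3$. Then $y=P_NUG^{-1}x$ satisfies $\|y\|^2=\langle G^{-1}x,x\rangle$, and (ii) follows. $\square$

## 3 Main results

Define

$$\Lambda_{\rm s}(\upsilon)=\max\Big\{2\log\frac1{r\upsilon^2},\ \log r\Big\},\qquad\Lambda_{\rm f}(\upsilon)=\max\Big\{2\log\frac1{\upsilon^2},\ \frac{2\log r}{(1-\beta)^2}\Big\}.$$

We allow two ways of drawing $\Omega$:

(a) each $j\le N$ is included independently with probability $q_j$;

(b) all the $\upsilon_j$ are equal, $\Omega$ is uniformly random with $|\Omega|=m$, and we put $q_j=m/N$.

The sampling condition is

$$\log\frac1{1-q_j}\ \ge\ \frac{r\upsilon_j^2}{\theta^2}\Big((1+\delta)\Lambda(\upsilon_j)+C_*\log\frac2{\theta\epsilon}\Big),\qquad j=1,\dots,N.\tag{3.1}$$

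In particular, it holds if each $q_j$ either equals one or is at least the right-hand side.

### 3.1 The semi-infinite dimensional model

**Theorem 3.1.** *For every $\delta\in(0,1)$ there is a constant $C_*=C_*(\delta)$ with the following property. Let $I=\{1,\dots,M\}$, $y_0\in l^1(I)$ and $\epsilon\in(0,1)$, and suppose that $N$ is $\theta$-stable for $M$. Draw $\Omega$ as in (a) or (b), and assume (3.1) with $\Lambda=\Lambda_{\rm s}$. Then, with probability at least $1-\epsilon$, every minimizer $\xi$ of (2.1) satisfies*

$$\|\xi-y_0\|\le C_*\|P_\Delta^\perp y_0\|_{l^1},\tag{3.2}$$

*and $y_0$ is the unique minimizer if it is supported in $\Delta$.*

Thus the off-diagonal part (6.4) of the balancing property of [1] is not needed in this model.

### 3.2 The fully infinite-dimensional model

**Theorem 3.2.** *For every $\delta\in(0,1)$ and $\beta\in[0,1)$ there is a constant $C_*=C_*(\delta,\beta)$ with the following property. Let $I=\mathbb N$, $y_0\in l^1(\mathbb N)$ and $\epsilon\in(0,1)$, and suppose that $N$ is $(\theta,\beta)$-balanced on $\Delta$. Draw $\Omega$ as in (a) or (b), and assume (3.1) with $\Lambda=\Lambda_{\rm f}$. Then the conclusion of Theorem 3.1 holds.*

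**Remark 3.1** For the best choice of $\Delta\subset\{1,\dots,M\}$, the norm on the right of (3.2) is the error $\sigma_{r,M}(y_0)$ of [1]. By Proposition 2.2, under the balancing hypotheses of [1] both theorems apply as soon as

$$m\ge C\,N\upsilon^2r\log\frac2{\upsilon\epsilon},\tag{3.3}$$

where $C$ is universal. Note that (3.3) forces $r\le\upsilon^{-2}$.

Condition (1.1), with a large enough constant, implies (3.3). Indeed, with $t=m/(Nr\upsilon^2)$ it gives $t\ge C(1+\log\epsilon^{-1})\max\{1,\log(1/(t\upsilon^2))\}$, and one treats the cases $t\le1/\upsilon$ and $t>1/\upsilon$ separately.

### 3.3 Sharpness

**Theorem 3.3.** *Fix $\theta,\beta,\delta\in(0,1)$. Let $(r,N,m)$ run through a sequence in which $r\le N$ are powers of two and $r\to\infty$. Put $\upsilon=\theta/\sqrt N$, draw $\Omega$ as in (b), and suppose that*

$$\log\frac1{1-m/N}\le(1-\delta)\frac{r\upsilon^2}{\theta^2}\Lambda(\upsilon).$$

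*In each of the following settings there are isometries $U$ with $\upsilon(U)=\upsilon$, and vectors $y_0$ whose support $\Delta$ has size $r$, such that the probability that $y_0$ is the unique minimizer of (2.1) tends to zero.*

*(i) $\Lambda=\Lambda_{\rm s}$ and $I=\{1,\dots,N\}$. The isometries are such that $N$ is $\theta$-stable for $M=N$. Here $\theta=1$ is also allowed.*

*(ii) $\Lambda=\Lambda_{\rm f}$, $I=\mathbb N$ and $(r\log N)/N\to0$. The isometries are such that $N$ is $(\theta,\beta)$-balanced on $\Delta$.*

**Remark 3.2** If $r=\upsilon^{-2\alpha}$ with $0<\alpha<1$, then $\Lambda_{\rm s}=\max\{2-2\alpha,\alpha\}\log\upsilon^{-2}$, while $\Lambda_{\rm f}\ge2\log\upsilon^{-2}$. At $\alpha=2/3$ the two rates therefore differ by a factor of at least three, however small $\beta$ is.

Sharpness is asymptotic and refers to the worst case. A particular $U$ may need fewer samples, and we have not tried to make $C_*$ small.

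### 3.4 A theorem on finite-dimensional CS

**Corollary 3.4.** *Let $V\in\mathbb C^{n\times n}$ be unitary, with entries of modulus at most $\sqrt{K/n}\le1$. A fixed $r$-sparse vector is recovered by $l^1$ minimization from $m$ uniformly chosen rows of $V$, with probability at least $1-\epsilon$, provided*

$$m\ge Kr\Big((1+\delta)\max\Big\{2\log\frac n{Kr},\ \log r\Big\}+C_*(\delta)\log\frac2\epsilon\Big).$$

*Proof.* Apply Theorem 3.1 to the direct sum of $V$ and the identity, with $M=N=n$ and $\theta=1$. $\square$

## 4 Reduction to a null space condition

Put $x_\star=\operatorname{sgn}(P_\Delta y_0)$.

**Proposition 4.1.** *Let $\alpha,R>0$. Suppose that every $h\in l^1(I)$ with $P_\Omega Ah=0$ satisfies*

$$|\langle h,x_\star\rangle|\le(1-\alpha)\|P_\Delta^\perp h\|_{l^1},\qquad\|P_\Delta h\|\le R\|P_\Delta^\perp h\|_{l^1}.\tag{4.1}$$

*Then every feasible point $\xi$ of (2.1) with $\|\xi\|_{l^1}\le\|y_0\|_{l^1}$ satisfies $\|\xi-y_0\|\le2\alpha^{-1}(1+R)\|P_\Delta^\perp y_0\|_{l^1}$.*

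*Proof.* With $h=\xi-y_0$ we have

$$\|y_0\|_{l^1}\ge\|y_0+h\|_{l^1}\ge\|P_\Delta y_0\|_{l^1}+\operatorname{Re}\langle h,x_\star\rangle+\|P_\Delta^\perp h\|_{l^1}-\|P_\Delta^\perp y_0\|_{l^1}.$$

Hence $\alpha\|P_\Delta^\perp h\|_{l^1}\le2\|P_\Delta^\perp y_0\|_{l^1}$. Also $\|h\|\le(1+R)\|P_\Delta^\perp h\|_{l^1}$. $\square$

Property (4.1) is preserved when $\Omega$ is enlarged, and so is the property that $y_0$ is the unique minimizer. For any such increasing event $\mathcal F$, its probability $\mathbb P_k(\mathcal F)$ under the uniform law on sets of size $k$ is nondecreasing in $k$. Moreover, $m$ is a median of the binomial law with parameters $N$ and $m/N$ [13]. Therefore

$$\mathbb P_m(\mathcal F)\le2\,\mathbb P_{\rm Ber}(\mathcal F),\qquad\mathbb P_m(\mathcal F^c)\le2\,\mathbb P_{\rm Ber}(\mathcal F^c),\tag{4.2}$$

where $\mathbb P_{\rm Ber}$ is model (a) with $q_j=m/N$. It thus suffices to consider model (a).

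## 5 Proofs of the main results

### 5.1 The idea

We construct a dual certificate. The golfing scheme of Gross [12], as used in [1, 7], divides the samples among its stages, so the costs of the stages add up. To obtain a maximum of two costs, we use almost all of the samples twice.

The first use produces an approximate certificate with Gaussian tails. The second runs a damped randomized Kaczmarz iteration [17] on the rows of $A$ themselves. This replaces each row by a vector that is equivalent to it modulo the sampled rows and, on average, nearly zero on $\Delta$. With these modified rows, a few fresh samples suffice to correct the approximate certificate. No independence between the two uses is required.

The bandwidth disappears because each row has norm at most one. A row of coherence $\upsilon_j$ can therefore have only about $\upsilon_j^{-2}$ entries of size comparable to $\upsilon_j$.

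### 5.2 Auxiliary results

For $x\in l^2(I)$ define a norm by

$$\|x\|_*^2=\sup_{\Gamma}\frac{\log(e|\Gamma|)}{|\Gamma|}\|P_\Gamma x\|^2,$$

where $\Gamma$ ranges over the finite nonempty subsets of $I$. Treating $|\Gamma|\le e^t$ and $|\Gamma|>e^t$ separately gives

$$\|x\|_{l^\infty}^2\le\|x\|_*^2\le(1+t)\max\{\|x\|_{l^\infty}^2,\ e^{-t}\|x\|^2\},\qquad t\ge0.\tag{5.1}$$

The following three results are proved in the Appendix. In the first two, the $n_j$ are finitely many independent Poisson variables with means $\bar n_j$. From now on, $C$ denotes a universal constant.

**Proposition 5.1.** *Let $z_j\in l^2(I)$ and $Z=\sum_j(n_j-\bar n_j)z_j$.*

*(i) We have $\mathbb E\|Z\|^2=\sum\bar n_j\|z_j\|^2$ and $\mathbb E\|Z\|_{l^\infty}^2\le C\sum\bar n_j\|z_j\|_*^2$.*

*(ii) Suppose that a seminorm $|\cdot|$ satisfies $|z_j|\le B$ and $\sum\bar n_j|z_j|^2\le V$. Then, for $t>0$,*

$$\mathbb P(|Z|\ge\mathbb E|Z|+t)\le\exp\big(-\min\{t^2/(8V),\ t/(2B)\}\big).$$

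*(iii) Suppose instead that the $z_j$ are real numbers with $|z_j|\le B$ and $\sum\bar n_jz_j^2\le V\le B^2$. Then $\mathbb P(Z>LB)\le e(V/B^2)^L$ for $L>0$.*

**Proposition 5.2.** *Let $\gamma\in(0,1)$, and let $\lambda$ be sufficiently large in terms of $\gamma$. Suppose that $0\le\omega_j\le1/\gamma$ and $\sum\bar n_j\omega_j^2\le\lambda$. There is an event $E$, with $\mathbb P(E^c)\le e^{-c(\gamma)\lambda}$ and $c(\gamma)>0$, that has the following property. For any fixed complex numbers $z_j$ with $|z_j|\le\omega_j$, and any $t\in[1/\lambda,1]$, the variable $X=\lambda^{-1}\sum(n_j-\bar n_j)z_j$ satisfies*

$$\max\Big\{\mathbb P(\{|X|>t\}\cap E),\ \mathbb E\big[(|X|-t)_+^21_E\big]\Big\}\le\exp\big(-\lambda(t^2/2-C\gamma)\big).$$

The third result is a version, under pairwise independence, of the threshold of Dyer, Füredi and McDiarmid [11] for convex hulls of random sign vectors.

**Proposition 5.3.** *Fix $s\in(0,1/2)$. Let $\psi_1,\dots,\psi_L$ be pairwise independent and uniform on $\{\pm1\}^K$. Suppose that $K\to\infty$ and $\liminf K^{-1}\log L>s^2(1+s^2)/2$. Then, with probability tending to one, there are real numbers $c_l$ and $s'\ge s$ such that*

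$$\sum_lc_l\psi_l=s'(1,\dots,1),\qquad\sum_lc_l=1+o(1),\qquad\sum_l|c_l|=1+o(1).$$

### 5.3 The sampling scheme

We treat both models together, with $\beta=0$ in the semi-infinite one.

**Parameters.** Set

$$\eta=\delta/3,\qquad\kappa=\eta(1-\beta)^2/12,\qquad\alpha=(1-\beta)\kappa/4.$$

Let $\gamma>0$ be sufficiently small in terms of $\delta$ and $\beta$. Put

$$p=\log r+C_1\log\frac2{\theta\epsilon},\qquad p_j=\max\{p,\ \log\upsilon_j^{-2}\},$$

where $C_1=C_1(\delta,\beta)\ge2$ is chosen last. Then $r/\theta^2\le e^p$, and we may assume that $p$ is as large as we please in terms of $\delta$, $\beta$ and $\gamma$.

We call an event *likely* if it fails with probability at most $e^{-cp}$, where $c>0$ depends only on $\delta$, $\beta$ and $\gamma$. For large $C_1$, this probability is at most $\epsilon/2$.

For $t\ge p$ define

$$\Phi(t)=\begin{cases}\max\{2(t-\log r),\ p\}&\text{in the semi-infinite model},\\ \max\{2t,\ 2p(1-\beta)^{-2}\}&\text{in the fully infinite model},\end{cases}$$

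and put $\lambda(t)=\Phi(t)+\eta t$ and $\lambda_j=\lambda(p_j)$. In both cases

$$\Phi(t)\ge\max\{p,\ 2t/3\},\qquad\Phi(p_j)\le\Lambda(\upsilon_j)+2(1-\beta)^{-2}(p-\log r).\tag{5.2}$$

**Normalization.** For $x\in l^2(I)$ and $w\in\mathbb C^N$ write

$$a_j=\upsilon_j^{-1}A^*e_j,\qquad\mu_j=\frac{r\upsilon_j^2}{\theta^2},\qquad[x]=\frac{\|x\|}{\sqrt r},$$

$$Sw=\sum_j\mu_jw_ja_j,\qquad\|w\|_\mu^2=\sum_j\mu_j|w_j|^2.$$

Since $\|A\|\le1$, we have, using (5.1),

$$[P_\Delta a_j]\le\|a_j\|_{l^\infty}\le1,\qquad\|a_j\|^2\le e^{p_j},\qquad\|a_j\|_*^2\le2p_j,\qquad\sum_j\mu_j[P_\Delta a_j]^2\le\frac r{\theta^2}\le e^p.\tag{5.3}$$

Call $x$ *admissible* if $x\in\mathbb C^\Delta$ or, in the semi-infinite model, if $x$ is any vector in $l^2(I)$. Every admissible $x$ has a *representation*

$$x=Sw-d,\qquad\|w\|_\mu\le[x],\qquad P_\Delta d=0,\qquad\|d\|_{l^\infty}\le\beta[x],\qquad\|d\|^2\le e^p[x]^2.\tag{5.4}$$

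To see this, take $y$ from Definition 2.1(ii), or $y=A(A^*A)^{-1}x$ in the semi-infinite model. Then set $w_j=\upsilon_jy(j)/\mu_j$ and $d=A^*y-x$.

We also note that if $\|w\|_\mu\le1$ and $\tau>0$, then

$$\sum_{j:\,|w_j|>\tau}\mu_j|w_j|\le1/\tau.\tag{5.5}$$

**The samples.** We use three independent sources of samples.

* The *main batch* consists of independent Poisson counts with means $\lambda_j\mu_j$. Since $\lambda_j\ge(1+\eta)p$, we can realize it as the sum of $\lfloor(1+\eta)p/\gamma\rfloor$ independent *sub-batches* with means $\gamma\mu_j$ and an independent remainder.
* Two *auxiliary families* each consist of independent Poisson processes on $[0,\infty)$ with rates $\mu_jp_j/p$. A time interval of length $\ell$ gives counts with means $\ell_j\mu_j$, where $\ell_j=\ell p_j/p\ge\ell$. We keep the first family up to time $7\gamma p$ and the second up to time $\lceil\gamma p\rceil$.

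Let $\Omega'$ be the set of indices with a positive total count. By (5.2), the total count of $j$ has mean at most

$$(\lambda_j+9\gamma p_j)\mu_j\le(\Phi(p_j)+2\eta p_j)\mu_j\le(1+\delta)\Phi(p_j)\mu_j.$$

For large $C_*$, conditions (3.1) and (5.2) then give $\mathbb P(j\in\Omega')\le q_j$. We may therefore couple the two sets so that $\Omega'\subset\Omega$.

Write $x\equiv x'$ if $x-x'\in\operatorname{span}\{a_j:j\in\Omega'\}$. In that case $\langle h,x\rangle=\langle h,x'\rangle$ whenever $P_\Omega Ah=0$. In the next proof, vectors denoted by the letter $f$ always vanish on $\Delta$.

### 5.4 The proofs

*Proof* **of Theorem 3.1 and Theorem 3.2.** By §4, it suffices to show that (4.1) is likely, with $R$ depending only on $\delta$ and $\beta$.

**Step I (An approximate certificate).** We claim that it is likely that the main batch yields

$$x_\star\equiv x_1+f,\qquad x_1\text{ admissible},\qquad[x_1]\le3\gamma,\qquad\|f\|_{l^\infty}\le1-4\alpha+3\gamma.\tag{5.6}$$

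Represent $x_\star$ as in (5.4), noting that $[x_\star]\le1$. Let $w'_j=w_j$ if $|w_j|\le1/\gamma$, and $w'_j=0$ otherwise. If $n_j$ are the main counts, then

$$x_\star\equiv S(w-w')+g-d,\qquad g=\sum_j(\mu_j-n_j/\lambda_j)w_j'a_j.\tag{5.7}$$

By (5.5), $\|S(w-w')\|_{l^\infty}\le\gamma$. Apply Proposition 5.1(i) and (ii) to $[P_\Delta g]$, with $V=1/p$ and $B=1/(\gamma p)$. This shows that $[P_\Delta g]\le\gamma$ is likely.

To control the other entries of $g$, let

$$t_k=(1+\gamma)^kp,\qquad J_k=\{j:t_k\le p_j<t_{k+1}\},\qquad k\ge0.$$

Let $g_k$ be the part of the sum $g$ indexed by $J_k$, and put

$$V_k(i)=\sum_{j\in J_k}\mu_j|w_j'|^2|a_j(i)|^2.$$

By (5.3), $\sum_iV_k(i)\le e^{(1+\gamma)t_k}$. Say that $i$ is *active at level $k$* if $V_k(i)\ge e^{-\gamma t_k}$. At most $e^{(1+2\gamma)t_k}$ indices are active at level $k$. Let $g^{\rm a}(i)$ be the sum of $g_k(i)$ over the levels at which $i$ is active. We shall use repeatedly that $\sum_ke^{-ct_k}\le2e^{-cp}$ for fixed $c>0$ and large $p$.

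*Inactive terms.* For $j\in J_k$ we have $\lambda_j\ge t_k/2$. Let $i$ be inactive at level $k$. Apply Proposition 5.1(iii) to $\pm\operatorname{Re}g_k(i)$ and $\pm\operatorname{Im}g_k(i)$, with

$$B=\frac2{\gamma t_k},\qquad V=\frac{2V_k(i)}{t_k},\qquad L=1+\frac4\gamma.$$

Since $V/B^2\le t_kV_k(i)\le1$, this gives

$$\mathbb P\Big(|g_k(i)|>\frac{4L}{\gamma t_k}\Big)\le4e\,(t_kV_k(i))^L\le4e\,t_k^Le^{-4t_k}V_k(i).$$

The sum of the right-hand side over $i$ is at most $e^{-t_k}$. Hence it is likely that

$$\|g-g^{\rm a}\|_{l^\infty}\le\sum_k\frac{4L}{\gamma t_k}\le\frac{8L}{\gamma^2p}\le\gamma.$$

*Active terms.* For each $k$, apply Proposition 5.2 to the rows with $p_j\ge t_k$, taking $\lambda=\lambda(t_k)$ and $\omega_j=|w_j'|\lambda/\lambda_j$. Its hypotheses hold because $\lambda\le\lambda_j$. The intersection $E$ of the resulting events is likely. If $k$ is the lowest level at which $i$ is active, then $g^{\rm a}(i)$ is a variable $X$ of the form in that proposition.

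Let $r_0=r$ in the semi-infinite model and $r_0=1$ in the fully infinite one. Then $\lambda(t_k)\ge2(t_k-\log r_0)+\eta t_k$, and this lower bound lies in $[0,3t_k]$. Since $\kappa\le\eta/12$ and $\gamma$ is small,

$$\begin{aligned}\lambda(t_k)\Big(\frac{(1-\kappa)^2}2-C\gamma\Big)&\ge t_k-\log r_0+\frac{\eta t_k}2-3(\kappa+C\gamma)t_k\\&\ge\Big(1+2\gamma+\frac\eta8\Big)t_k-\log r_0.\end{aligned}$$

Summing over the active indices and over $k$, we obtain

$$\max\Big\{\mathbb P\big(\{\|g^{\rm a}\|_{l^\infty}>1-\kappa\}\cap E\big),\ \mathbb E\Big[1_E\sum_i\big(|g^{\rm a}(i)|-1+\kappa\big)_+^2\Big]\Big\}\le2r_0e^{-\eta p/8}.\tag{5.8}$$

In the semi-infinite model we have $d=0$. Define $z(i)=\operatorname{sgn}(g^{\rm a}(i))(|g^{\rm a}(i)|-1+\kappa)_+$ for $i\notin\Delta$, and $z=0$ on $\Delta$. Then $\|P_\Delta^\perp g^{\rm a}-z\|_{l^\infty}\le1-\kappa=1-4\alpha$. By (5.8) and Markov's inequality, $[z]\le\gamma$ is likely.

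In the fully infinite model put $z=0$. By (5.8), $\|g^{\rm a}\|_{l^\infty}\le1-\kappa$ is likely. By (5.4), at most $e^p/\gamma^2$ indices satisfy $|d(i)|>\gamma$. For these we use Proposition 5.2 again, with $t=(1-\beta)(1-\kappa)$. At every level $\lambda(t_k)\ge(2+12\kappa)(1-\beta)^{-2}p$, so that

$$\lambda(t_k)(t^2/2-C\gamma)\ge(1+2\kappa)p$$

for small $\gamma$. It is therefore likely that $|g^{\rm a}(i)|\le t$ at all of these indices. There $|g^{\rm a}(i)-d(i)|\le t+\beta=1-4\alpha$.

In both models we now have $\|P_\Delta^\perp g^{\rm a}-d-z\|_{l^\infty}\le1-4\alpha+\gamma$. The claim follows from (5.7), with $x_1=P_\Delta(S(w-w')+g)+z$.

**Step II (Modifying the rows).** Let $F=\{j:p_j>p^4\}$. We claim that it is likely that the main batch also yields decompositions

$$a_j\equiv b_j+f_j+Su_j,\qquad j\notin F,\tag{5.9}$$

in which $b_j\in\mathbb C^\Delta$, the vector $u_j\in\mathbb C^N$ is supported in $F$, and

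$$\sum_{j\notin F}\mu_j[b_j]^2\le\frac1p,\qquad\|f_j\|_*\le2p^7,\qquad\|u_j\|_\mu\le2p.\tag{5.10}$$

Let $x\in\mathbb C^\Delta$ be represented as in (5.4), and let $n_j$ be the counts of one sub-batch. Put $Z=\sum_{j\notin F}(\gamma\mu_j-n_j)w_ja_j$. Writing $x=(1-\gamma)x+\gamma(Sw-d)$ gives

$$x\equiv x'+(P_\Delta^\perp Z-\gamma d)+S(\gamma P_Fw),\qquad x'=(1-\gamma)x+P_\Delta Z.$$

By Proposition 5.1(i), (5.3) and (5.1) with $t=p^4$,

$$\mathbb E[x']^2\le\big((1-\gamma)^2+\gamma\big)[x]^2,\qquad\mathbb E\|Z\|_*^2\le Cp^8[x]^2.$$

Accept this step if $[x']\le[x]$ and $\|Z\|_*\le p^5[x]$. Otherwise leave $x$ unchanged. In either case the new residual $x''$ satisfies $[x'']\le[x]$ and

$$[x'']^2\le[x']^2+[x]^2\,1_{\{\|Z\|_*>p^5[x]\}}.$$

Hence $\mathbb E[x'']^2\le(1-\gamma+2\gamma^2)[x]^2$ for large $p$.

Now iterate through all the sub-batches, of which there are at most $2p/\gamma$. By (5.1) and (5.4), $\|d\|_*\le\sqrt{2p}\,[x]$ at each step. For a deterministic starting vector $x$ we thus obtain $x\equiv b+f+Su$, where $u$ is supported in $F$ and

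$$\mathbb E[b]^2\le e^{-(1+\eta/2)p}[x]^2,\qquad\|f\|_*\le p^7[x],\qquad\|u\|_\mu\le2p[x].$$

The last two bounds hold surely.

Apply this to each $x=P_\Delta a_j$ with $j\notin F$, using the same sub-batches, and add $P_\Delta^\perp a_j$ to $f$. By (5.3), $\mathbb E\sum_j\mu_j[b_j]^2\le e^{-\eta p/2}$. The claim follows from Markov's inequality.

From now on we condition on an outcome of the main batch, including its sub-batches, for which (5.6), (5.9) and (5.10) hold.

**Step III (A short golfing phase).** We claim that, for any fixed admissible $x$, it is likely that the first auxiliary family yields

$$x\equiv x'+f,\qquad x'\in\mathbb C^\Delta,\qquad[x']\le p^{-8}[x],\qquad\|f\|_{l^\infty}\le C\gamma^{-1/2}[x].\tag{5.11}$$

Consider first a single interval of length $\ell\le p$, with counts $n_j$. By homogeneity let $[x]=1$. Represent $x$ as in (5.4), and form $w'$ by setting to zero the entries of $w$ of modulus greater than $8$. Then

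$$x\equiv S(w-w')+Z-d,\qquad Z=\sum_j(\mu_j-n_j/\ell_j)w_j'a_j,$$

and $\|S(w-w')\|_{l^\infty}\le1/8$.

Proposition 5.1(i) gives $\mathbb E[P_\Delta Z]\le\ell^{-1/2}$. Since $p_j/\ell_j=p/\ell$, it also gives $\mathbb E\|Z\|_{l^\infty}\le C\sqrt{p/\ell}$. Apply Proposition 5.1(ii) to both seminorms, with $B=8/\ell$, $V=1/\ell$ and $t=1/16$. We find universal constants $c_0>0$ and $\ell_*\ge1/c_0$ such that, for $\ell\ge\ell_*$, with probability at least $1-e^{-2c_0\ell}$,

$$x\equiv x'+f,\qquad x'\in\mathbb C^\Delta,\qquad[x']\le[x]/4,\qquad\|f\|_{l^\infty}\le C\sqrt{p/\ell}\,[x].\tag{5.12}$$

We now perform stages $k=0,\dots,\lceil4\log_2p\rceil-1$. In stage $k$ we try consecutive intervals of length $\ell^{(k)}=\max\{2^{-k}\gamma p,\ell_*\}$ until (5.12) holds for the current residual. The final residual satisfies (5.11). The vectors $f$ have total $l^\infty$ norm at most

$$\sum_kC\,4^{-k}\sqrt{2^k/\gamma}\,[x]\le C\gamma^{-1/2}[x].$$

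It remains to bound the time $T=\sum_k\ell^{(k)}G_k$, where $G_k$ is the number of attempts in stage $k$. Conditionally on the earlier stages, $\mathbb P(G_k>n)\le e^{-2c_0\ell^{(k)}n}$. The conditional mean of $e^{c_0\ell^{(k)}G_k}$ is therefore at most

$$e^{c_0\ell^{(k)}}\sum_{n\ge0}e^{-c_0\ell^{(k)}n}\le e^{2c_0\ell^{(k)}}.$$

Since $\sum_k\ell^{(k)}\le3\gamma p$, we conclude that $\mathbb P(T>7\gamma p)\le e^{-c_0\gamma p}$. This proves the claim. If $T>7\gamma p$, we say that Step III *fails* for $x$, and we set $x'=x$ and $f=0$.

**Step IV (Golfing with the modified rows).** We claim that, for any fixed $x\in\mathbb C^\Delta$, with probability at least $1-e^{-3p}$ the second auxiliary family yields

$$x\equiv x'+f,\qquad x'\in\mathbb C^\Delta,\qquad[x']\le e^{-3p}[x],\qquad\|f\|_{l^\infty}\le2p^8[x].\tag{5.13}$$

Let $[x]=1$, represent $x$ as in (5.4), and let $n_j$ be the counts of an interval of length one. For $j\notin F$ put

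$$\zeta_j=\begin{cases}(\mu_j-n_j/\ell_j)w_j&\text{if }|w_j|\le1,\\ \mu_jw_j&\text{if }|w_j|>1.\end{cases}$$

Then $x\equiv\sum_{j\notin F}\zeta_ja_j+SP_Fw-d$. Substituting (5.9), we get

$$x\equiv\sum_{j\notin F}\zeta_jb_j+\sum_{j\notin F}\zeta_jf_j-d+Su,\qquad u=P_Fw+\sum_{j\notin F}\zeta_ju_j.$$

The terms with $|w_j|\le1$ are independent and centred, and the others are deterministic. By (5.10) and the Cauchy–Schwarz inequality,

$$\mathbb E\Big[\sum\zeta_jb_j\Big]^2\le\Big(\sum\mu_j|w_j|[b_j]\Big)^2+\sum\mu_j[b_j]^2\le\frac2p.$$

For the other two sums, use (5.5) on the deterministic terms. On the centred terms use Proposition 5.1(i) and orthogonality. This gives

$$\mathbb E\Big\|\sum\zeta_jf_j\Big\|_{l^\infty}^2\le Cp^{14},\qquad\mathbb E\|u\|_\mu^2\le Cp^2.$$

The vector $u$ is supported in $F$ and is independent of the counts $n_j$ with $j\in F$. We have

$$Su\equiv Z=\sum_{j\in F}(\mu_j-n_j/\ell_j)u(j)a_j.$$

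Since $\ell_j=p_j/p>p^3$ on $F$, Proposition 5.1(i) gives

$$\mathbb E[P_\Delta Z]^2\le p^{-3}\,\mathbb E\|u\|_\mu^2\le C/p,\qquad\mathbb E\|Z\|_{l^\infty}^2\le Cp\,\mathbb E\|u\|_\mu^2\le Cp^3.$$

Altogether $x\equiv x'+f$, where $x'=\sum\zeta_jb_j+P_\Delta Z$, $\mathbb E[x']^2\le C/p$ and $\mathbb E\|f\|_{l^\infty}^2\le Cp^{14}$. By Markov's inequality, with probability at least $1-Cp^{-1/2}$,

$$[x']\le p^{-1/4}[x],\qquad\|f\|_{l^\infty}\le p^8[x].$$

Perform $J=\lceil\gamma p\rceil$ such steps, discarding those in which these two bounds fail. The probability that at least half are discarded is at most $2^J(Cp^{-1/2})^{J/2}\le e^{-3p}$. Otherwise the residual shrinks by a factor of at most $p^{-J/8}\le e^{-3p}$. The bounds on the vectors $f$ form a geometric series with sum at most $2p^8[x]$. This proves (5.13).

**Step V (Conclusion).** Apply Step III to $x_1$, and then Step IV to the resulting residual. This is permitted because the two auxiliary families are independent. Together with (5.6), it is likely that

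$$x_\star\equiv x'+f,\qquad x'\in\mathbb C^\Delta,\qquad\|x'\|\le\sqrt r\,e^{-3p}\le e^{-2p},\qquad\|f\|_{l^\infty}\le1-4\alpha+C\sqrt\gamma\le1-2\alpha.\tag{5.14}$$

Apply the same two steps to each $e_i$ with $i\in\Delta$. By Markov's inequality, it is likely that Step III fails for at most $rp^{-16}$ of these vectors. Since $r\le e^p$, it is likely that Step IV succeeds for all of them. In that case

$$e_i\equiv x^{(i)}+f^{(i)},\qquad x^{(i)}\in\mathbb C^\Delta,\qquad\|x^{(i)}\|\le e^{-3p}.$$

Recall that $[e_i]=r^{-1/2}$. Hence $\sqrt r\,\|f^{(i)}\|_{l^\infty}$ is at most $C\gamma^{-1/2}$ if Step III succeeds for $e_i$, and at most $2p^8$ if it fails. It follows that $\sum_i\|f^{(i)}\|_{l^\infty}^2\le C/\gamma$.

Now let $h\in l^1(I)$ satisfy $P_\Omega Ah=0$. Then $h(i)=\langle h,x^{(i)}\rangle+\langle h,f^{(i)}\rangle$ for $i\in\Delta$, so

$$\|P_\Delta h\|\le e^{-2p}\|P_\Delta h\|+C\gamma^{-1/2}\|P_\Delta^\perp h\|_{l^1}.$$

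This gives the second inequality in (4.1), with $R=2C\gamma^{-1/2}$. By (5.14),

$$|\langle h,x_\star\rangle|\le(Re^{-2p}+1-2\alpha)\|P_\Delta^\perp h\|_{l^1}\le(1-\alpha)\|P_\Delta^\perp h\|_{l^1},$$

which is the first. Proposition 4.1 and (4.2) complete the proof. $\square$

*Proof* **of Theorem 3.3.** We first describe the part of the construction that is common to all cases.

**Step I (Setup).** It suffices to construct $A=P_NU$ with $\|A\|\le1$ and largest entry of modulus $\upsilon$. Indeed, we can then place below $A$ the matrix $(\mathrm{Id}-A^*A)^{1/2}$, with each of its rows replaced by $k\ge\upsilon^{-2}$ copies scaled by $k^{-1/2}$. The result is an isometry of coherence $\upsilon$. Columns of $A$ not specified below are zero.

Let $D=N/r$. Index the rows by $(x,t)\in X\times T$, where $X$ and $T$ are vector spaces over $\mathbb F_2$ of sizes $r$ and $D$. Call $\{x\}\times T$ a *fibre*. The columns in $\Delta$ are the functions $\upsilon\chi(x)$, with $\chi$ a character of $X$. They are orthogonal and have norm $\theta$.

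Note that $r\upsilon^2/\theta^2=1/D$. By (4.2) and monotonicity, we may take $\Omega$ to be the support of a uniform Poisson process with mean $\lambda=(1-\delta)\Lambda(\upsilon)$ points per fibre.

Fix $b=4^k$ so large that

$$\frac{(1+\delta/8)^2}b\le\frac\delta8,\qquad(1-b^{-1/2})(1+\delta/8)>1.\tag{5.15}$$

Let $B\subset X$ be spanned by the first $2k$ coordinates, and let $\phi(x)=(-1)^{x_1x_2+\dots+x_{2k-1}x_{2k}}$. For every character $\chi$ we have $\sum_{x\in B}\phi(x)\chi(x)=\pm\sqrt b$. There is therefore a vector $y_0$, with entries $\pm1/r$ on $\Delta$ and zero elsewhere, such that

$$\|y_0\|_{l^1}=1,\qquad(Ay_0)(x,t)=\upsilon\,b^{-1/2}\phi(x)1_B(x).$$

By splitting the sequence, we may assume that the same term always attains the maximum defining $\Lambda$. In three of the four cases we shall choose $L\to\infty$ and a fixed $\beta_0\in[0,1)$ such that eventually

$$\lambda\le(1-3\delta/4)\frac{2\log L}{(1-\beta_0)^2}.\tag{5.16}$$

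We then set

$$K=\Big\lceil(1-\delta/2)\frac{2b\log L}{(1-\beta_0)^2}\Big\rceil,\qquad s=\frac{(1+\delta/8)(1-\beta_0)}{\sqrt b}.$$

With probability tending to one, at most $K$ points fall in $B\times T$. By (5.15), $Ks^2(1+s^2)/2\le e^{-\delta/8}\log L+1$. Hence Proposition 5.3 applies to these parameters.

**Step II (Proof of (i)).** Let the first $N$ columns of $A$ be the characters of $X\times T$, multiplied by $\upsilon$. This block is $\theta$ times an orthogonal matrix, so $N$ is $\theta$-stable for $M=N$.

Suppose first that $\Lambda=\log r$. The $r$ fibres are missed independently, each with probability $r^{-(1-\delta)}$. So some fibre is missed with probability tending to one. Its indicator function equals $Ah$ for a real nonzero $h\in\mathbb C^\Delta$. The vectors $y_0+\tau h$ are feasible, and their $l^1$ norm is affine in $\tau$ near zero. Thus $y_0$ is not the unique minimizer.

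Suppose next that $\Lambda=2\log(D/\theta^2)$. Then $D\to\infty$, and (5.16) holds with $L=D-1$ and $\beta_0=0$. After adding points, we may assume that the points in $B\times T$ are exactly $K$ independent uniform points $(x^k,t^k)$. As $\chi$ ranges over the nontrivial characters of $T$, the vectors $\psi_\chi=(\phi(x^k)\chi(t^k))_{k\le K}$ are uniform and pairwise independent.

Take $c_\chi$ and $s'$ from Proposition 5.3. The function

$$\frac{\upsilon}{s'\sqrt b}\,1_B(x)\sum_\chi c_\chi\chi(t)$$

agrees with $Ay_0$ on $\Omega$. Since $1_B$ is an average of characters, this function equals $A\xi$ for a vector $\xi$ with

$$\|\xi\|_{l^1}\le\frac{1+o(1)}{1+\delta/8}<1.$$

Hence $y_0$ is not a minimizer.

**Step III (Proof of (ii)).** If $\Lambda=2\log(N/\theta^2)$, take $\beta_0=0$ and $L=\lfloor N/\log N\rfloor$. Otherwise take $L=\lfloor r/\log r\rfloor$ and $\beta_0<\beta$ sufficiently close to $\beta$. In both cases (5.16) holds. Put $s_0=\beta_0/\sqrt b$, and add to the columns in $\Delta$ the $L$ columns

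$$\upsilon\,\phi(x)1_B(x)\big(s_0+(1-s_0)\psi_l(x,t)\big),\qquad l=1,\dots,L,$$

where the $\psi_l(x,t)$ are independent random signs.

A $bD\times L$ matrix of independent signs has norm at most $C(\sqrt{bD}+\sqrt L)$ with probability tending to one [18, Theorem 4.4.5]. The new block then has norm at most

$$\theta\beta_0\sqrt{L/r}+C\big(\sqrt{b/r}+\sqrt{L/N}\big)=o(1).$$

Thus $\|A\|\le\theta+o(1)\le1$.

By Hoeffding's inequality, with probability tending to one, the averages of the $\psi_l$ over the fibres in $B\times T$ all have modulus at most $2\sqrt{(\log N)/D}=o(1)$. Given $z\in\mathbb C^\Delta$, let $y=\theta^{-2}Az$. Then $P_\Delta A^*y=z$ and $\|y\|=\|z\|/\theta$. Since $y$ is constant on fibres, its inner product with any new column has modulus at most

$$\|y\|\,\upsilon\sqrt{bD}\,(s_0+o(1))=(\beta_0+o(1))\,r^{-1/2}\|z\|.$$

Hence $N$ is $(\theta,\beta)$-balanced on $\Delta$.

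Finally, apply Proposition 5.3 to the restrictions of the $\psi_l$ to $\Omega\cap(B\times T)$, padded to length $K$ with independent signs. On $\Omega$, the combination of the new columns with coefficients $c_l$ equals $\tau Ay_0$, where

$$\tau=\sqrt b\Big(s_0\sum_lc_l+(1-s_0)s'\Big)\ge\beta_0+(1-b^{-1/2})(1+\delta/8)(1-\beta_0)-o(1).$$

By (5.15), $\tau$ eventually exceeds a constant greater than one. Dividing the $c_l$ by $\tau$ gives a feasible vector of $l^1$ norm less than one.

All of these events hold with joint probability tending to one. By Fubini's theorem, we can fix the signs so that $A$ has the required properties and recovery fails with probability tending to one over $\Omega$. $\square$

## 6 Appendix

*Proof* **of Proposition 5.1.** (i) The identity follows from independence. For the inequality, we use the standard union bound for subgaussian variables with decaying variances.

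Let $W=\sum_j\|z_j\|_*^2$. Arrange the nonzero values of the summable sequence $\sum_j|z_j(i)|^2$ in nonincreasing order. The $k$th value is at most the average of the first $k$, and hence at most $W/\log(ek)$. Let $\varepsilon_j$ be independent signs. Hoeffding's inequality, applied to real and imaginary parts, gives for $t^2\ge8$

$$\mathbb P\Big(\Big\|\sum\varepsilon_jz_j\Big\|_{l^\infty}>t\sqrt W\Big)\le4\sum_{k\ge1}(ek)^{-t^2/4}\le8e^{-t^2/4}.$$

Thus $\mathbb E\|\sum\varepsilon_jz_j\|_{l^\infty}^2\le CW$. By symmetrization, and this bound applied conditionally on the $n_j$,

$$\mathbb E\|Z\|_{l^\infty}^2\le4\,\mathbb E\Big\|\sum\varepsilon_j(n_j-\bar n_j)z_j\Big\|_{l^\infty}^2\le4C\sum\bar n_j\|z_j\|_*^2.$$

(ii) We use the martingale method of Yurinskii [19]. Expose the $n_j$ one at a time. Given the past, the $j$th martingale difference of $|Z|$ has the form $\varphi(n_j)-\mathbb E\varphi(n_j)$, where $\varphi$ is $|z_j|$-Lipschitz.

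Let $n_j'$ be an independent copy of $n_j$, and let $0\le s\le1/B$. By Jensen's inequality and symmetry, the conditional moment generating function of this difference is at most

$$\mathbb E\cosh\big(s|z_j|(n_j-n_j')\big)=\exp\big(2\bar n_j(\cosh(s|z_j|)-1)\big)\le\exp\big(2s^2\bar n_j|z_j|^2\big).$$

The probability in question is therefore at most $e^{-st+2s^2V}$. Take $s=\min\{t/(4V),1/B\}$.

(iii) We may assume that $V>0$. For $s\ge0$,

$$\log\mathbb Ee^{sZ}=\sum\bar n_j(e^{sz_j}-1-sz_j)\le VB^{-2}e^{sB}.$$

Choose $s$ with $e^{sB}=B^2/V$, and apply Markov's inequality. $\square$

*Proof* **of Proposition 5.2.** Let $\Gamma_0=\{j:\omega_j\le\gamma\}$. For $l\ge1$ put

$$\Gamma_l=\{j:\gamma(1+\gamma)^{l-1}<\omega_j\le\gamma(1+\gamma)^l\},\qquad K_l=\sum_{j\in\Gamma_l}n_j.$$

The number of nonempty classes is bounded in terms of $\gamma$, and $\mathbb EK_l\le\lambda/\gamma^2$. By the Chernoff bound for Poisson variables, the event

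$$E=\Big\{\sum_{l\ge1}|K_l-\mathbb EK_l|\le\gamma^3\lambda\Big\}$$

has the required probability. It does not depend on the $z_j$.

Suppose first that the $z_j$ are real, and let $0\le s\le2$. Write $\hat\omega_l=\max_{j\in\Gamma_l}\omega_j\le1/\gamma$. Given $K_l$, the sum $\sum_{\Gamma_l}n_jz_j$ is a sum of $K_l$ independent, identically distributed variables in $[-\hat\omega_l,\hat\omega_l]$. Their mean $\hat z_l$ satisfies $\hat z_l\,\mathbb EK_l=\sum_{\Gamma_l}\bar n_jz_j$. Hoeffding's lemma therefore gives

$$\log\mathbb E\Big[\exp\Big(s\sum_{\Gamma_l}(n_j-\bar n_j)z_j\Big)\,\Big|\,K_l\Big]\le\frac{s^2}2K_l\hat\omega_l^2+\frac s\gamma|K_l-\mathbb EK_l|.$$

On $E$, the sum of these bounds over $l\ge1$ is at most

$$\frac{s^2}2\Big((1+\gamma)^2\sum_{j\notin\Gamma_0}\bar n_j\omega_j^2+\gamma\lambda\Big)+s\gamma^2\lambda.$$

The class $\Gamma_0$ is independent of the others. It contributes

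$$\sum_{\Gamma_0}\bar n_j(e^{sz_j}-1-sz_j)\le\frac{s^2}2e^{2\gamma}\sum_{\Gamma_0}\bar n_j\omega_j^2.$$

Thus $\mathbb E[e^{s\lambda X}1_E]\le\exp(\lambda(s^2/2+C\gamma))$.

For complex $z_j$, choose a finite set of unimodular numbers $\zeta$, depending only on $\gamma$, such that $|X|\le(1+\gamma)\max_\zeta\operatorname{Re}(\zeta X)$ always holds. Apply the real case to each $\operatorname{Re}(\zeta X)$ with $s=(1+\gamma)t$, and sum over $\zeta$. For large $\lambda$ this gives

$$\mathbb E[e^{t\lambda|X|}1_E]\le\exp\big(\lambda(t^2/2+C\gamma)\big).$$

Since $t\lambda\ge1$, both $1_{\{|X|>t\}}$ and $(|X|-t)_+^2$ are at most $e^{t\lambda(|X|-t)}$. The proposition follows. $\square$

*Proof* **of Proposition 5.3.** Write $\mathbf 1=(1,\dots,1)$. Let $Q=\{\psi\in\{\pm1\}^K:\langle\psi,\mathbf 1\rangle\ge sK\}$ and $\rho=\mathbb P(\psi_1\in Q)$. By Cramér's theorem,

$$-\frac{\log\rho}K\ \longrightarrow\ \sum_{k\ge1}\frac{s^{2k}}{2k(2k-1)}\le\frac{s^2(1+s^2)}2.$$

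Hence $L\rho$ grows exponentially in $K$. By symmetry, the mean of the uniform distribution on $Q$ is $s'\mathbf 1$ for some $s'\ge s$.

Put $c_l^0=(L\rho)^{-1}1_{\{\psi_l\in Q\}}$, and define

$$z=s'\mathbf 1-\sum_lc_l^0\psi_l,\qquad G=\frac1L\sum_l\psi_l\psi_l^{\mathsf T}.$$

Pairwise independence gives

$$\mathbb E\Big(\sum_lc_l^0-1\Big)^2\le\frac1{L\rho},\qquad\mathbb E\|z\|^2\le\frac K{L\rho},\qquad\mathbb E\|G-\mathrm{Id}\|_{\rm F}^2\le\frac{K^2}L,$$

where $\|\cdot\|_{\rm F}$ is the Frobenius norm. All three bounds tend to zero.

When $\|G-\mathrm{Id}\|\le1/2$, put $c_l^1=L^{-1}\psi_l^{\mathsf T}G^{-1}z$. Then $\sum_lc_l^1\psi_l=z$, and

$$\Big(\sum_l|c_l^1|\Big)^2\le L\sum_l|c_l^1|^2=z^{\mathsf T}G^{-1}z\le2\|z\|^2.$$

The coefficients $c_l=c_l^0+c_l^1$ have the required properties. $\square$
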